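# The Optimal Delay Tail in Zero-Redundancy Coding of Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a memoryless source is arithmetically coded, the delay exceeds $d$ letters with probability $O(d\alpha^d)$, where $\alpha$ is the probability of the most likely letter. We ask whether another code with zero redundancy can do better, and find that the best possible tail is set by the *least* likely letter. For every finite-alphabet memoryless source with smallest letter probability $\beta>0$, we construct a zero-redundancy encoder whose delay tail is $O(d\beta^d)$ after every history. Unless the source is dyadic, no zero-redundancy encoder has a tail that is $o(d\beta^d)$, even on average over histories and time. The construction also codes every geometric source with zero redundancy and bounded delay. For Markov sources with positive transition probabilities, the least likely cycle replaces the least likely letter, and the lower bound holds whenever some cycle has irrational log-probability.

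## I. Introduction

Elias' arithmetic code [1] compresses a source sequentially and without redundancy. The price is a random delay: after a sequence $x^n$ enters the encoder, some number $D$ of further letters must follow before the emitted bits determine $x^n$. The tail of $D$ gives the probability that a decoding deadline is missed.

Gallager [2], and Savari and Gallager [3], bounded this delay in terms of the largest and smallest letter probabilities, $\alpha$ and $\beta$. Shayevitz, Zamir and Feder [4] removed the dependence on $\beta$ and proved that
$$\Pr(D>d\mid x^n)\le 4\alpha^d\big(1+d\log(1/\alpha)\big). \tag{1}$$
They attributed the delay mainly to the likely letters, which shrink the source interval most slowly. With Meron [5], they later improved the constants in (1). For arithmetic coding, the factor $\alpha^d$ cannot in general be reduced.

*Example.* Take a binary source with $p_0=8/9$ and $p_1=1/9$. If $x^n$ contains a 1, the left endpoint of its source interval has the form $j/9^n$ with $0<j<9^n$, so it is not a binary fraction. Appending zeros does not move this endpoint. Hence no binary interval contains the interval of $x^n0^d$ while lying inside that of $x^n$, and $\Pr(D>d\mid x^n)\ge(8/9)^d$.

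Is such a tail the cost of coding at the entropy, or only the cost of using intervals? We show that it is the latter. In Theorem 1 (Section III) we construct, for every memoryless source, a zero-redundancy encoder with
$$\Pr(D>d\mid x^n)\le d\,\beta^{\,d-C},\qquad d\ge1,$$
where $C$ depends only on the source. In the example, the base of the exponential drops from $8/9$ to $1/9$. The encoder also gives a deterministic guarantee: $x^n$ is decoded once $C$ further letters other than one designated letter have been encoded. As a consequence, every geometric source can be coded with zero redundancy and bounded delay.

In Theorem 2 (Section IV) we show that for every non-dyadic memoryless source, no zero-redundancy encoder has tail $o(d\beta^d)$. The optimal exponent is therefore $\log(1/\beta)$, and the linear factor is needed as well. Theorem 3 (Section V) extends the construction to Markov sources with positive transition probabilities, and extends the lower bound under an irrationality condition.

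The closest earlier work is [5]. It imposes a hard limit $d$ on the delay and shows that the resulting redundancy decays in $d$ with exponent at least the Rényi entropy $H_2$ of order two. Codes with a hard limit on the delay in bits are studied in [6]. Here the redundancy is held at zero and the delay is random. For non-uniform sources, our exponent $\log(1/\beta)$ is strictly larger than both $\log(1/\alpha)$ and $H_2$. We take from [5] the model of a general encoder and the idea of representing it by unions of binary intervals. The construction uses Kakeya's observation on subsums of a series [7].

## II. Sequential Coding in Brief

The source $X_1,X_2,\dots$ has alphabet $\mathcal X=\{0,\dots,K-1\}$, $K\ge2$, and entropy rate $H$. We write $P(w)$ for the probability of a word $w$, and $P(v|w)=P(wv)/P(w)$. The notation $u\preceq v$ means that $u$ is a prefix of $v$. Logarithms are binary. A memoryless source has positive letter probabilities $p_x$, with minimum $\beta$. It is *dyadic* if every $p_x$ is a power of two.

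An *encoder* is a map $\mathcal E$ from words to finite bit strings such that $u\preceq v$ implies $\mathcal E(u)\preceq\mathcal E(v)$. A bit string $b$ *reveals* $w$ if $b\preceq\mathcal E(s)$ for at least one word $s$, and every such $s$ begins with $w$. The delay at time $n$ is
$$D_n=\inf\{d\ge0:\ \mathcal E(X^{n+d})\text{ reveals }X^n\}.$$
This is the model of [5], except that we allow the encoder to hold back bits.

The encoder has *zero redundancy* if
$$\limsup_{n\to\infty}\tfrac1n\,\mathbb E|\mathcal E(X^n)|\le H .$$
Arithmetic coding has the stronger property
$$|\mathcal E(w)|\le\log\frac1{P(w)}\quad\text{for every word }w, \tag{2}$$
and so will our encoder.

For a history $w$ of length $n$, put $t_d(w)=\Pr(D_n>d\mid X^n=w)$. The worst-case and average tails are
$$T(d)=\sup_w t_d(w),\qquad \bar T(d)=\limsup_{N\to\infty}\frac1N\sum_{n<N}\Pr(D_n>d).$$
Clearly $\bar T\le T$. We bound $T$ from above and $\bar T$ from below.

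## III. Memoryless Source

In this section, the letter $0$ may be any letter of the alphabet.

**Theorem 1.** *For every memoryless source there are an integer $C$ and an encoder satisfying (2) with the following property. Every word $w$ is revealed by $\mathcal E(wv)$ whenever $v$ contains at least $C$ nonzero letters. Moreover,*
$$T(d)\le d\,p_0^{\,d-C},\qquad d\ge1. \tag{3}$$
*In particular, taking $0$ to be a least likely letter gives $T(d)\le d\beta^{d-C}$.*

We first describe the idea. To build an encoder, it suffices to cut the set of source sequences repeatedly into pieces whose probabilities are powers of two. Arithmetic coding makes each cut at a point. The continuation left undecided is the source expansion of that point, which may consist of likely letters.

We instead take several words near the point and follow each by a run of zeros. The branches leaving these runs are dealt to the two sides so that both receive exactly the right probability. Only the runs of zeros remain undecided. The cuts, which correspond to the adjacent points of [4], will themselves accumulate along a run of zeros, and this produces the factor $d$. Finally, each new round of cuts starts without waiting for the current run to end, so that the delays of successive rounds do not add up.

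The proof uses only two properties of the source, for some $0<\rho<1$ and $B\ge1$:

* **(P1)** $P(x|w)\ge\beta>0$ for all letters $x$ and words $w$. Hence also $P(x|w)\le1-\beta$.
* **(P2)** $B^{-1}\rho^l\le P(0^l|w)\le B\rho^l$ for all $l\ge0$ and all $w$.

A memoryless source satisfies these with $\rho=p_0$ and $B=1$. Put $\epsilon_0=\beta\rho^3/B^2$, and fix integers $M\ge3$ and $m\ge1$ with
$$B\rho^M\le\frac13,\qquad \epsilon:=\frac{(1-\beta)^m}{\beta}\le\frac{\epsilon_0}{50}\le\frac1{100}.$$

A *stem* of *depth* $i\ge0$ is a word $0^iv$, where $|v|=m$ and the first letter of $v$ is nonzero. A *phrase* of *level* $l\ge0$ is a word $s0^lx$, where $s$ is a stem and $x$ is a nonzero letter. Let $\Omega$ be the set of sequences with infinitely many nonzero letters. It has probability one, and each of its sequences begins with exactly one phrase.

If a phrase is longer than $d\ge m$, its first $d$ letters have the form $0^iv0^{d-m-i}$ with $|v|=m$. By (P2), after any history,
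$$\Pr(\text{the next phrase is longer than }d)\le B^2d\,\rho^{\,d-m}. \tag{4}$$
This bound holds trivially for $1\le d<m$ as well.

In the next two lemmas, $u$ is an arbitrary word and $Q=P(\cdot|u)$. The mass $Q(G)$ of a prefix-free set $G$ is the sum of the masses of its words.

**Lemma 1.** *Let $G$ be a finite set of stems with $Q(s)\le\epsilon_0Q(G)$ for all $s\in G$, and let $\theta\in[1/3,2/3]$. The phrases with stem in $G$ can be divided into two classes, of masses $\theta Q(G)$ and $(1-\theta)Q(G)$, so that every word $s0^l$ with $s\in G$ can be extended to a phrase of either class by at most $M+2$ letters.*

*Proof.* Give the levels $M,2M,\dots$ to the first class and the levels $M+1,2M+1,\dots$ to the second. This ensures the extension property. The phrases assigned so far have total mass at most $B\rho^MQ(G)\le Q(G)/3$, so neither class exceeds its target.

List the remaining phrases in order of level, with masses $q_1,q_2,\dots$. A phrase of level $l$ has mass at most $\epsilon_0B\rho^lQ(G)$. One of the levels $l+1,l+2,l+3$ is unassigned, and its total mass is at least
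$$\beta B^{-1}\rho^{l+3}Q(G)=\epsilon_0B\rho^lQ(G).$$
Thus $q_i\le\sum_{j>i}q_j$ for all $i$.

It follows, as in [7], that every $z\in[0,\sum_iq_i]$ is a subsum. Indeed, scan the list and take each term that does not exceed the amount still missing. By induction, the missing amount is at most the sum of the unscanned terms, so it tends to zero. Use such a subsum to complete the first class, and give the rest to the second. ∎

**Lemma 2.** *Let $1=r_0>r_1>\cdots$ satisfy $1/4\le r_{j+1}/r_j\le3/4$, and put $C_0=2m+M+2$. The phrases can be partitioned into classes $E_0,E_1,\dots$ with $Q(E_j)=r_j-r_{j+1}$ and the following property. Suppose $v$ is a prefix of some phrase of $E_j$, and either $j=0$ or $v$ is not a prefix of all of them. Then $vy\in E_j$ for some word $y$ with $|y|\le C_0$.*

*Proof.* Give each stem $s$ its arithmetic coding interval $\mathcal I(s)$, of length $Q(s)$, with the letter $0$ placed first. The intervals of the stems of depth $i$ tile $[Q(0^{i+1}),Q(0^i))$. By (P1),
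$$|\mathcal I(s)|\le\epsilon z\quad\text{for every }z\in\mathcal I(s).$$

For $j\ge1$, let $G_j$ be the finite set of stems whose intervals meet $[0.9r_j,1.1r_j]$. These intervals have length at most $1.1\epsilon r_j$. Their union is therefore an interval $U_j$ with
$$[0.9r_j,1.1r_j]\subseteq U_j\subseteq[0.88r_j,1.12r_j].$$
The $U_j$ are disjoint, since $1.12\cdot\frac34<0.88$. Each $s\in G_j$ has $Q(s)\le5.5\,\epsilon\,Q(G_j)\le\epsilon_0Q(G_j)$. The point $r_j$ divides $U_j$ into two parts, each at least a third of its length.

By Lemma 1, we can divide the phrases with stem in $G_j$ into two classes whose masses are the lengths of these parts. Put the class of the left part in $E_j$, and that of the right part in $E_{j-1}$. A stem outside all the $G_j$ has its interval inside some $(r_{j+1},r_j)$, and we put all its phrases in that $E_j$. Then $Q(E_j)=r_j-r_{j+1}$.

The stems used by $E_j$ have their intervals in $[0.22r_j,1.12r_j]$. If two of them have depths $i<i'$, then
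$$(1-\beta)^{i'-i-1}\ge Q(0^{i'})/Q(0^{i+1})>1/6,$$
so $i'-i\le m$. Let $i_j$ be the least depth used by $E_j$. Every phrase of $E_j$ begins with $0^{i_j}$. Also $i_0=0$, because $E_0$ uses the stem whose interval ends at $1$.

A word $v$ as in the statement therefore has $|v|\ge i_j$. Suppose it is a proper prefix of a phrase of $E_j$ with stem $s$. Then either $v=s0^l$ for some $l$, or $v$ is a prefix of $s$ and $|s|-|v|\le2m$. From any word $s0^l$, at most $M+2$ more letters reach a phrase of $E_j$. ∎

We now iterate the cuts. Let $[w]$ be the set of sequences in $\Omega$ that begin with $w$. An *$n$-atom* is a set $[wt]$ with $|w|=n$ and $t$ a phrase. The $n$-atoms partition $\Omega$.

The phrase starting at position $n+1$ ends at the first nonzero letter lying at least $m$ places after the first nonzero letter beyond position $n$. This end position is nondecreasing in $n$. Hence every $n$-atom is a union of $n'$-atoms for $n'\ge n$.

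A *cell* is a subset of $\Omega$ whose probability is a power of two. A set $F$ is *$n$-regular* if:

1. $F$ is a union of $n$-atoms.
2. Whenever $|w|\ge n$ and $\emptyset\ne F\cap[w]\ne F$, there is a word $y$ with $|y|\le C_0$ and $[wy]\subseteq F$.

An $n$-regular set is $n'$-regular for all $n'\ge n$. Put $C_1=C_0+m+1$, and fix an integer $L\ge C_1$ with $B^2L\rho^{L-m}\le\beta^{C_1}/4$.

**Lemma 3.** *Every $n$-regular cell $F$ can be partitioned into countably many $(n+L)$-regular cells, each contained in a set $[w]$ with $|w|=n$.*

*Proof.* If $F$ lies in one such set, there is nothing to do. Otherwise we partition each nonempty set $A=F\cap[w]$, $|w|=n$, separately.

By condition 2, $[wy]\subseteq A$ for some $y$ with $|y|\le C_0$. The phrase $t_0$ that begins the sequence $y111\cdots$ has length at most $C_1$, and $[wt_0]\subseteq A$ by condition 1. Let $Z$ be the union of the $n$-atoms $[wt]\subseteq A$ with $|t|>L$. By (4) and (P1),
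$$P(Z)\le\tfrac14\beta^{C_1}P(w)\le\tfrac14P(wt_0).$$

Consider each $n$-atom $[u]=[wt]\subseteq A$ with $|t|\le L$. Set $z=P(Z)/P(u)$ if $t=t_0$, and $z=0$ otherwise. Since $z\le1/4$, the endpoints of $[z+\frac14,z+\frac34]$ have ratio at least two. We can therefore choose $r_1\in[\frac14,\frac34]$ so that $P(u)(z+1-r_1)$ is a power of two. Similarly, for $j\ge1$, choose $r_{j+1}\in[r_j/4,3r_j/4]$ so that $P(u)(r_j-r_{j+1})$ is a power of two.

Lemma 2 now partitions $[u]$ into the sets $[uE_j]=\bigcup_{t'\in E_j}[ut']$. When $t=t_0$, adjoin $Z$ to $[uE_0]$. The resulting sets are cells, and they partition $A$. Each is a union of $(n+L)$-atoms, because $|u|\le n+L$.

It remains to check condition 2. Let $F'$ be one of the new cells, built from $[uE_j]$. Suppose that $|w'|\ge n+L$ and $\emptyset\ne F'\cap[w']\ne F'$. There are two cases.

* *$[w']$ meets $[uE_j]$.* Then $w'=uv$ for some $v$. If $v$ extends a phrase of $E_j$, then $[w']\subseteq F'$. Otherwise $v$ is a prefix of such a phrase. For $j\ge1$ it is not a prefix of all of them, since $F'\not\subseteq[w']$. Lemma 2 supplies the required extension.
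* *$Z\subseteq F'$ and $[w']$ meets $Z$.* The letters of $w'$ already show that the phrase following $w$ is longer than $L$. Thus $F\cap[w']\subseteq Z$. This intersection is nonempty and differs from $F$. Regularity of $F$ gives a word $y'$ with $|y'|\le C_0$ and $[w'y']\subseteq F\cap[w']\subseteq F'$. ∎

*Proof of Theorem 1.* Start with the partition $\mathcal D_0=\{\Omega\}$, whose only cell is $L$-regular. Obtain $\mathcal D_k$ by applying Lemma 3, with $n=kL$, to every cell of $\mathcal D_{k-1}$. Each cell of $\mathcal D_k$ determines the first $kL$ letters and is a union of $(k+1)L$-atoms.

We assign to each cell $F$ a bit string $c(F)$ of length $\log(1/P(F))$, starting with the empty string for $\Omega$. For the cells $F'$ into which $F$ is divided, the nonnegative integers $\log(P(F)/P(F'))$ satisfy Kraft's inequality with equality. They are therefore the lengths of a countable prefix code [8, Ch. 5]. Append its codewords to $c(F)$. For any two cells in the construction, we then have $c(F)\preceq c(F')$ if and only if $F'\subseteq F$.

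The cells containing $[s]$ form a chain, and their probabilities are powers of two no smaller than $P(s)$. Define $\mathcal E(s)=c(F)$, where $F$ is the smallest of them. This is an encoder, and it satisfies (2).

Take a word $w$ of length $n$, a word $v$ of length $2L$, and a phrase $t$. Put $k=\lceil n/L\rceil$. Since $n\le kL$ and $(k+1)L\le n+2L$, some $F\in\mathcal D_k$ satisfies
$$[wvt]\subseteq F\subseteq[w].$$
Hence $c(F)\preceq\mathcal E(wvt)$. Any $s$ with $c(F)\preceq\mathcal E(s)$ has $[s]\subseteq F\subseteq[w]$, and so begins with $w$. Thus $\mathcal E(wvt)$ reveals $w$.

The word $vt$ has at most $C:=2L+m+1$ nonzero letters and ends with one. So every continuation with $C$ nonzero letters has a prefix of this form, which proves the first claim. By (4),
$$T(d)\le B^2d\,\rho^{\,d-C} \tag{5}$$
for $d>2L$, and (5) is trivial for $1\le d\le2L$. Setting $B=1$ and $\rho=p_0$ gives (3). ∎

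**Corollary 1.** *For every $0<q<1$, the memoryless source with geometric probabilities $(1-q)q^j$, $j\ge0$, has an encoder that satisfies (2) and whose delay never exceeds a constant $C(q)$.*

*Proof.* Write the symbol $j$ as $0^j1$. This produces a binary memoryless source with $p_0=q$, in which each geometric symbol contributes one nonzero letter. Apply Theorem 1. ∎

By comparison, Golomb codes are the optimal symbol-by-symbol codes for these sources [9], and they have positive redundancy unless $q=1/2$. The next theorem shows that no non-dyadic source on a finite alphabet has a code as in Corollary 1.

## IV. A Matching Lower Bound

A dyadic source has a prefix code with zero redundancy and zero delay. For every other memoryless source, the order of the bound in Theorem 1 cannot be improved.

**Theorem 2.** *For every non-dyadic memoryless source on a finite alphabet there is $c>0$ such that every zero-redundancy encoder satisfies, for all sufficiently large $R$,*
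$$\bar T(R)\ge\beta^R\qquad\text{and}\qquad\sum_{d=0}^{R-1}\beta^{-d}\,\bar T(d)\ge cR^2. \tag{6}$$
*In particular, $\limsup_{d\to\infty}\bar T(d)/(d\beta^d)\ge2c$.*

The idea is as follows. The bit strings that reveal a typical history occupy a set whose measure has typical binary digits. Resolving this set to an accuracy exponentially small in $R$ takes order $R$ binary intervals. Zero redundancy forces each interval to be filled almost exactly by source continuations. A counting argument shows that filling one interval contributes order $R$ to the sum in (6).

Write $e(z)=\exp(2\pi\mathrm i z)$. Besides (P1), we use two properties of the source, for some $0<\rho<1$:

* **(P3)** The *weights* $P(v|w)\rho^{-|v|}$, over all words $v,w$, lie in a countable set $\Gamma\subset(0,\infty)$ with $\sum_{\kappa\in\Gamma}1/\kappa<\infty$. We put $\kappa_0=\min\Gamma$.
* **(P4)** For each integer $h\ne0$, the sums $\sum_{r=1}^k\phi_r(w)$ are bounded uniformly in $k$ and $w$, where
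$$\phi_r(w)=\sum_{|v|=r}P(v|w)\,e\big(h\log P(v|w)\big).$$

A memoryless source satisfies (P3) with $\rho=\beta$ and $\kappa_0=1$. Take $\Gamma$ to be the set of products of nonnegative powers of those ratios $p_x/\beta$ that exceed one.

For (P4), note that $\phi_r=\phi_1^r$ and $|\phi_1|\le1$, so it suffices that $\phi_1\ne1$. If $\phi_1=1$, every $p_x$ is an integer power of $2^{1/|h|}$. The numbers $2^{j/|h|}$, $0\le j<|h|$, are linearly independent over the rationals. Since the $p_x$ are positive and sum to one, the source must then be dyadic.

Fix a zero-redundancy encoder. The function $\bar T$ is nonincreasing, and (6) is immediate if it does not tend to zero. We therefore assume that $\bar T(d)\to0$.

Let $\mathcal J(b)\subseteq[0,1)$ be the binary interval of the bit string $b$. Let $S(w)$ be the union of the intervals $\mathcal J(b)$ over all $b$ that reveal $w$, and let $\mu(w)$ be its length. This adapts the induced measure of [5] to unbounded delay.

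We have $S(wx)\subseteq S(w)$. If $S(u)$ meets $S(u')$, then strings revealing $u$ and $u'$ are prefixes of a common $\mathcal E(s)$, so one of $u,u'$ is a prefix of the other. Consequently $\sum_x\mu(wx)\le\mu(w)$, and the empty word has measure one. Also $\mu(w)>0$, since a word $w$ that is never revealed would force $\bar T(d)\ge P(w)$ for all $d$. Define
$$\eta_R(w)=\sum_{|v|\le R}\left|\frac{\mu(wv)}{\mu(w)}-P(v|w)\right|.$$

**Lemma 4.** *There is a sequence $N_i\to\infty$ with the following property. Let $W=X^n$, where $n$ is uniform on $\{0,\dots,N_i-1\}$ and independent of the source. Then, as $i\to\infty$:*

*(a) $\eta_R(W)\to0$ in probability for every fixed $R$;*

*(b) $\log\mu(W)$ modulo one converges in distribution to the uniform law.*

*Proof.* Since $\bar T(i)\to0$, we can choose $N=N_i\ge i^2$ so that the event $A=\{D_N\le i\}$ has probability tending to one. On $A$ we have $\log(1/\mu(X^N))\le|\mathcal E(X^{N+i})|$. Put $Y=\log\big(P(X^N)/\mu(X^N)\big)$. By (P1) and zero redundancy,
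$$\mathbb E[Y\mathbf 1_A]\le\mathbb E|\mathcal E(X^{N+i})|-H(X^N)+N\log(1/\beta)\Pr(A^c)\le o(N).$$
Moreover $\mathbb E\,2^{-Y}\le1$, so the negative part of $Y$ has mean at most one. It follows that $Y/N\to0$ in probability.

We next use Hellinger products, as in Kakutani [10]. Put
$$q(x|w)=\frac{\mu(wx)}{\mu(w)},\qquad g(w)=\sum_x\sqrt{P(x|w)q(x|w)}\in(0,1].$$
Conditioning on one letter at a time shows that $2^{-Y/2}\big/\prod_{n<N}g(X^n)$ has mean one. By Markov's inequality, with probability at least $1-2^{-\sqrt N}$,
$$\sum_{n<N}\big(1-g(X^n)\big)\le\sum_{n<N}\log\frac1{g(X^n)}\le\frac Y2+\sqrt N .$$
Since $1-g$ is bounded, this gives $\mathbb E[1-g(W)]\to0$.

For bounded $f$ and fixed $r$, a shift of the time index gives
$$\mathbb E\sum_{|v|=r}P(v|W)f(Wv)=\mathbb Ef(W)+O(r/N). \tag{7}$$
Taking $f=1-g$ and using (P1), we get $\mathbb E[1-g(Wv)]\to0$ for each fixed $v$. Since
$$\sum_x\Big(\sqrt{P(x|w)}-\sqrt{q(x|w)}\Big)^2\le2\big(1-g(w)\big),$$
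we have $q(x|Wv)-P(x|Wv)\to0$ in probability. Multiplying along a word proves (a).

Now take $f(w)=e(h\log\mu(w))$ for an integer $h\ne0$. By (7), (a) and (P1),
$$\mathbb Ef(W)=\mathbb E[f(W)\phi_r(W)]+o(1).$$
Average over $r=1,\dots,k$ and apply (P4). This gives $\limsup_i|\mathbb Ef(W)|=O(1/k)$ for every $k$. Thus all nonzero Fourier coefficients tend to zero, which proves (b). ∎

Put $\gamma=\log(1/\rho)$.

**Lemma 5.** *There is $\delta>0$, depending only on the source, such that for every $R\ge1$ the set*
$$\Sigma_R=\Big\{\sum_j\kappa_j\rho^{d_j}:\ \kappa_j\in\Gamma,\ \ d_j\in\{0,\dots,R\},\ \ \sum_j\kappa_j\le\delta R\Big\}$$
*has at most $2^{\gamma R/4}$ elements. Repeated terms and the empty sum are allowed.*

*Proof.* For any $s>0$, the number of multisets of pairs $(\kappa,d)$ with total weight at most $\delta R$ is at most
$$2^{s\delta R}\,\Psi(s)^{R+1},\qquad \Psi(s)=\prod_{\kappa\in\Gamma}(1-2^{-s\kappa})^{-1}.$$
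By (P3), as $s\to\infty$,
$$\ln\Psi(s)\le\sum_{\kappa}\frac1{2^{s\kappa}-1}\le\frac1{s\ln2}\sum_\kappa\frac1\kappa\longrightarrow0 .$$
Choose $s$ with $\Psi(s)^2\le2^{\gamma/8}$, and put $\delta=\gamma/(8s)$. ∎

*Proof of Theorem 2.* Fix $R$ and a history $w$. Let $\mathcal M$ be the set of prefix-minimal bit strings that reveal $w$. Let $\mathcal V$ be the set of prefix-minimal words $v$, $|v|\le R$, for which $\mathcal E(wv)$ reveals $w$. The sets $\mathcal V_b=\{v\in\mathcal V:b\preceq\mathcal E(wv)\}$, $b\in\mathcal M$, partition $\mathcal V$. Put
$$\lambda_b=\frac{2^{-|b|}}{\mu(w)},\qquad\pi_b=\sum_{v\in\mathcal V_b}P(v|w).$$
Then $\sum_b\lambda_b=1$ and $\sum_b\pi_b=1-t_R(w)$. Moreover,
$$\log\mu(w)\equiv-\log\lambda_b\pmod 1\quad\text{for every }b\in\mathcal M. \tag{8}$$

Let $v\in\mathcal V_b$, and let $b'$ reveal $wv$. Then $b$ and $b'$ are prefixes of a common $\mathcal E(s)$, and both reveal $w$. Minimality gives $b\preceq b'$. So the disjoint sets $S(wv)$, $v\in\mathcal V_b$, lie in $\mathcal J(b)$, and
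$$\lambda_b\ge\sum_{v\in\mathcal V_b}\frac{\mu(wv)}{\mu(w)}.$$
It follows that $\sum_b(\pi_b-\lambda_b)^+\le\eta_R(w)$, and hence
$$\sum_b|\lambda_b-\pi_b|\le t_R(w)+2\eta_R(w). \tag{9}$$

*The first inequality.* Suppose $t_R(w)=0$. By (9), some $\pi_b>0$ is within $2\eta_R(w)$ of $\lambda_b$. By (P3), the possible values of $\pi_b$ lie in a finite set independent of $w$. Lemma 4 and (8) therefore give $\Pr(t_R(W)=0)\to0$. A nonzero value of $t_R(w)$ is at least the conditional probability of one word of length $R$. Hence
$$\bar T(R)\ge\kappa_0\rho^R. \tag{10}$$

*The second inequality.* For $|w|=n$, define
$$\Lambda(w)=\mathbb E\big[\rho^{-\min(D_n,R)}\,\big|\,X^n=w\big]=\sum_{v\in\mathcal V}P(v|w)\rho^{-|v|}+t_R(w)\rho^{-R}.$$
Put $c_0=\delta\gamma/8$ and $k=\lceil\gamma R/2\rceil$. Suppose that
$$\Lambda(w)\le c_0R^2\quad\text{and}\quad\eta_R(w)\le\rho^R. \tag{11}$$
We show that $\log\mu(w)$ modulo one then lies in a small set that does not depend on $w$. Implied constants below depend only on the source.

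By (11), the words of $\mathcal V$ have total weight at most $c_0R^2$. Also, the left side of (9) is at most $\Delta=(c_0R^2+2)\rho^R$. Call $b\in\mathcal M$ *large* if $\lambda_b\ge2^{-k}$.

Suppose first that more than $k/4$ strings are large. For one of them, $\mathcal V_b$ has total weight at most $4c_0R^2/k\le\delta R$, so $\pi_b\in\Sigma_R$. Thus $\lambda_b\in[2^{-k},1]$ is within $\Delta$ of $\Sigma_R$. By (8) and Lemma 5, $\log\mu(w)$ modulo one lies in a fixed finite union of arcs of total length
$$O\big(|\Sigma_R|\,2^k\Delta\big)=O\big(R^22^{-\gamma R/4}\big).$$

Suppose instead that at most $k/4$ strings are large. At most $c_0R^2/\kappa_0$ strings have $\mathcal V_b\ne\emptyset$. The strings with $\mathcal V_b=\emptyset$ contribute at most $\Delta$ to $\sum_b\lambda_b$. Therefore
$$\sum_{b\text{ large}}\lambda_b=1-O(R^22^{-k}).$$
Write $\mu(w)=2^{-j}\sigma$, with $j$ an integer and $1\le\sigma<2$. For large $b$, the number $\sigma\lambda_b$ is a power of two in $[2^{-k},1]$. So $\sigma$ is within $O(R^22^{-k})$ of a multiple of $2^{-k}$ in $[0,2)$ that has at most $k/4$ ones in its binary expansion. The binary entropy of $1/4$ is less than $0.82$, so there are at most $2^{0.82(k+1)}$ such multiples. In this case $\log\mu(w)$ modulo one lies in a fixed finite union of arcs of total length $O(R^22^{-0.18k})$.

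For large $R$, the arcs from the two cases have total length at most $1/2$. Fix such an $R$ and let $i\to\infty$ in Lemma 4. By part (b), the limiting upper probability that $W$ satisfies (11) is at most $1/2$. By part (a), the second condition in (11) holds with probability tending to one. Hence $\liminf_i\mathbb E\Lambda(W)\ge c_0R^2/2$.

Finally, summation by parts gives
$$\Lambda(w)=1+(\rho^{-1}-1)\sum_{d<R}\rho^{-d}t_d(w),$$
and $\limsup_i\mathbb E\,t_d(W)\le\bar T(d)$. For all large $R$ we conclude that
$$\sum_{d<R}\rho^{-d}\,\bar T(d)\ge\frac{c_0\rho}4R^2. \tag{12}$$
With $\rho=\beta$ and $\kappa_0=1$, inequalities (10) and (12) give (6). ∎

## V. Sources with Memory

Consider a Markov source of any finite order over $\mathcal X$, started from a fixed state, with all letter transition probabilities positive. For a cycle $\mathsf c$ in its state graph, let $P(\mathsf c)$ be the product of the transition probabilities along $\mathsf c$. Define
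$$\rho=\min_{\mathsf c}P(\mathsf c)^{1/|\mathsf c|},$$
where the minimum is over simple cycles. For a memoryless source, $\rho=\beta$.

**Theorem 3.** *Such a source has an encoder satisfying (2) with $T(d)=O(d\rho^d)$. If $\log P(\mathsf c)$ is irrational for some cycle $\mathsf c$, then there is $c>0$ such that every zero-redundancy encoder satisfies, for all sufficiently large $R$,*
$$\bar T(R)\ge c\rho^R\qquad\text{and}\qquad\sum_{d<R}\rho^{-d}\,\bar T(d)\ge cR^2.$$

*Proof.* In view of (5), (10) and (12), it suffices to verify (P1)–(P4). Property (P1) holds by assumption.

For (P2), fix a simple cycle attaining $\rho$. In each state on this cycle, select the letter that continues along it. In every other state, select the first letter of a shortest path to it. Rename the letters in each state so that the selected one is $0$. This is a bijection on words that preserves lengths and prefixes, so it changes neither code lengths nor delays. A run of zeros now reaches the cycle in a bounded number of steps and then follows it, which gives (P2).

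For (P3), decompose a path into simple cycles and one simple path. Its weight is the product of their weights. There are finitely many simple paths and simple cycles, and every cycle has weight at least one. The sum of the reciprocals of the distinct weights is thus bounded by a constant times a finite product of convergent geometric series.

For (P4), fix $h\ne0$. Let $A$ be the transition matrix with each nonzero entry $p$ replaced by $p\,e(h\log p)$. Then $\phi_r(w)$ is an entry of $A^r\mathbf 1$, and $\|A\|_\infty\le1$.

Suppose $Af=f$ for some $f\ne0$. At a state $s$ where $|f|$ is maximal, equality in the triangle inequality forces $f(s)=e(h\log p)f(s')$ for every edge $s\to s'$ of probability $p$. The graph is strongly connected, so this relation propagates to every edge. Then $h\log P(\mathsf c)$ is an integer for every cycle, contrary to the assumption. Hence $I-A$ is invertible, and
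$$\sum_{r=1}^kA^r=(I-A)^{-1}(A-A^{k+1})$$
is bounded in $k$. ∎

## VI. Summary

For every non-dyadic memoryless source on a finite alphabet, a delay tail of $O(d\beta^d)$ is achievable with zero redundancy, and a tail of $o(d\beta^d)$ is not. The upper bound holds after every history, while the lower bound holds on average. The dependence on the most likely letter in (1) is thus specific to the code. The same methods give bounded-delay zero-redundancy codes for geometric sources. They also give the optimal tail for Markov sources with positive transitions and a cycle of irrational log-probability.

These results concern large delays. The constant $C$ in Theorem 1 is large, and we claim no improvement in the expected delay. Like idealized arithmetic coding, the construction uses exact real numbers. It remains open whether one encoder can combine the optimal tail with a small expected delay, and how the results extend to Markov sources with forbidden transitions.

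## References

[1] F. Jelinek, *Probabilistic Information Theory*. McGraw-Hill, 1968.

[2] R. G. Gallager, unpublished lecture notes, as cited in [4].

[3] S. A. Savari and R. G. Gallager, "Arithmetic coding for finite-state noiseless channels," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[4] O. Shayevitz, R. Zamir and M. Feder, "Bounded expected delay in arithmetic coding," *Proc. IEEE ISIT*, 2006. arXiv:cs/0604106.

[5] O. Shayevitz, E. Meron, M. Feder and R. Zamir, "Delay and redundancy in lossless source coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014. arXiv:1012.4225.

[6] R. Sugiura, M. Nishino, N. Yasuda, Y. Kamamoto and T. Moriya, "Optimal construction of N-bit-delay almost instantaneous fixed-to-variable-length codes," arXiv:2311.02797.

[7] S. Kakeya, "On the partial sums of an infinite series," *Sci. Rep. Tôhoku Imp. Univ.*, vol. 3, 1914.

[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

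[9] R. G. Gallager and D. C. Van Voorhis, "Optimal source codes for geometrically distributed integer alphabets," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[10] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, vol. 49, 1948.
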